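# Deterministic Identification over Diffusion Channels with Full Memory: Capacity and the Spectral Dimension of the Medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecules that are not removed from a medium interfere with all later symbols. We determine the deterministic identification (DI) capacity of slotted diffusion channels without truncating this interference. We assume a peak-limited Poisson release, independent Markov motion that mixes near the sender, and a localized counting receiver. If $G_n$ is the mean number of counts that one molecule produces in $n$ slots, the largest DI code has
$$\log N=\tfrac n2\log(n/G_n)+O\big(n\log\log (G_n+16)\big).$$
This holds for the exact particle model, in which repeated counts of a molecule are correlated. For the macroscopic model, Fick's law with independent Poisson reception, it holds with remainder $O(n)$. A non-absorbing receiver in a medium of spectral dimension $d_s$ therefore has DI capacity $\min\{d_s,2\}/4$, with a strong converse. In one dimension the capacity is exactly $1/4$ at a reflecting wall and $1/2$ at an absorbing wall. Whenever $G_n\to\infty$, the Shannon capacity is zero.

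## 1 Introduction

In many uses of molecular communication (MC), such as triggering a drug release, a device only has to recognize one particular event. Identification, due to Ahlswede and Dueck [2], describes this task: the receiver chooses a message and tests whether it was sent. With a deterministic encoder, the discrete-time Poisson channel (DTPC) supports $\exp(Rn\log n)$ messages [3], as do many other channels with continuous inputs [4].

The first constructions reached $R=1/4$. Building on layered codes for Gaussian channels [5, 6], Colomer, Deppe, Boche and Winter showed that the memoryless DTPC has DI capacity $1/2$ [7]. The value $1/2$ also holds for a broad class of Gaussian noises with memory [8]. For the DTPC with $n^\kappa$ taps of inter-symbol interference (ISI), $\kappa<1$, the bounds $(1-\kappa)/4$ and $3/2+\kappa$ appear in [9], and the converse is improved in [10].

Zhao, Miszewski, Deppe and Pierobon [1] brought the diffusion equation into this problem. From a one-dimensional (1D) boundary-value problem they obtain a memoryless Poisson channel with time-varying gain. They prove the lower bound $1/4$ and leave ISI and the converse open.

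Two difficulties arise when the memory of that physical system is kept. First, its Green's function decays like $t^{-1/2}$, which is not summable. Molecules accumulate, so the noise depends on the whole past input and can grow without bound. Second, a molecule that is not absorbed is counted many times, so the outputs are not independent given the input. The capacity results above do not cover this situation.

In this paper, we determine the DI capacity in the presence of both effects, for every medium that satisfies conditions (M1)–(M3) below. The answer depends only on the growth of the truncated Green's function $G_n$. The main step is a converse for the particle model. It shows that old molecules which return to the sender hide the release times of new ones.

The proofs use several known ideas. The code combines the layered projection tests of [5–7] with padded random partitions, as used in metric Ramsey theory [11]. The converse uses Nummelin's splitting [12], the blanket or clone argument from privacy amplification by shuffling [13, 14], and a strong data processing inequality [15].

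*Outline:* Section 2 gives the model and the main results, and Section 3 proves them. Section 4 evaluates the capacity for specific media. Section 5 concludes.

## 2 System Model and Main Result

Logarithms are natural, and time is divided into slots of fixed length. A *medium* consists of the following data.

- A standard Borel space $S$ of positions, including an absorbing state $\dagger$ for removed molecules.
- A Markov kernel $P$ on $S$, which describes the motion between two sampling instants.
- The law $\sigma$ of a molecule's position at the first sampling instant after its release.
- For each $z\in S$, the law $\Gamma(\cdot|z)$ on $\mathbb N_0$ of the count produced by a molecule at $z$. Its mean $\bar c(z)$ is finite, and $\bar c(\dagger)=0$.

Molecules move independently, and counts are independent given the positions. Poisson reception corresponds to $\Gamma(\cdot|z)=\mathrm{Poi}(\bar c(z))$. Exact counting in a window corresponds to the count $1$ inside the window and $0$ outside.

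The impulse response and its partial sums are
$$h_k=\int \bar c\;d(\sigma P^k),\qquad G_n=\sum_{k=0}^{n-1}h_k .$$
We make three assumptions.

**(M1) Reception.** The sequence $h$ is not identically zero. For some $K\ge1$ and all $z$, the second moment of $\Gamma(\cdot|z)$ is at most $K\bar c(z)$. In particular, $\bar c\le K$.

**(M2) Mixing near the sender.** There are $B\subset S$ and $\alpha\in(0,1)$ such that $\sigma(B)>0$, $\bar c=0$ on $B$, and $P(z,\cdot)\ge\alpha\sigma$ for all $z\in B$.

**(M3) Localized receiver.** There are $j_0\in\mathbb N$ and $\gamma>0$ such that $P^{j_0}(z,B\cup\{\dagger\})\ge\gamma$ whenever $\bar c(z)>0$.

Section 4 checks these for Brownian motion and for random walks on graphs. Reversibility is not assumed.

The input is $\boldsymbol x\in[0,A]^n$ with $A>0$, and the receiver observes $Y^n=(Y_1,\dots,Y_n)$. Let $\nu\ge0$ be a background count rate. We consider two channels.

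- **Microscopic channel $\mathcal P_{\rm mic}$.** In slot $t$ the sender releases an independent $\mathrm{Poi}(x_t)$ number of molecules. The output $Y_t$ is the sum of the counts of all molecules released so far, plus independent $\mathrm{Poi}(\nu)$ noise.
- **Macroscopic channel $\mathcal P_{\rm mac}$.** The $Y_t$ are independent Poisson variables with means $\mu_t=\nu+\sum_{s=1}^t h_{t-s}x_s$.

The two channels have the same mean output. We write $W_{\boldsymbol x}$ for the law of $Y^n$.

**Definition (DI code).** An $(n,N,\lambda_1,\lambda_2)$ DI code consists of codewords $\boldsymbol x_i\in[0,A]^n$ and decoding regions $\mathcal D_i\subset\mathbb N_0^n$, $i\in[N]$, whose Type I and Type II errors satisfy
$$W_{\boldsymbol x_i}(\mathcal D_i^c)\le\lambda_1,\qquad W_{\boldsymbol x_j}(\mathcal D_i)\le\lambda_2\quad(i\ne j).$$

Let $N(n,\lambda_1,\lambda_2)$ be the largest possible $N$. The DI capacity is
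$$C^d_{ID}=\inf_{\lambda_1,\lambda_2>0}\ \liminf_{n\to\infty}\frac{\log N(n,\lambda_1,\lambda_2)}{n\log n}.$$

**Theorem 1.** *Assume (M1)–(M3), and let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. There is a constant $C$ such that, for all large $n$,*
$$-Cn\ \le\ \log N(n,\lambda_1,\lambda_2)-\frac n2\log\frac n{G_n}\ \le\ \begin{cases}Cn&\text{for }\mathcal P_{\rm mac},\\ Cn\log\log(G_n+16)&\text{for }\mathcal P_{\rm mic}.\end{cases}$$
*Consequently, both channels have*
$$C^d_{ID}=\frac12\Big(1-\limsup_{n\to\infty}\frac{\log G_n}{\log n}\Big),$$
*and the same value is obtained for each fixed error pair as above.*

The spectral dimension $d_s$ of a medium is defined by the decay $k^{-d_s/2+o(1)}$ of the probability of finding a molecule in a fixed bounded region after $k$ slots. For a non-absorbing receiver, this is the decay of $h_k$. Summing it gives the first part of the following corollary. The second part is immediate from the bounds in Theorem 1.

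**Corollary.** *Under the assumptions of Theorem 1, the following hold for both channels.*

1. *If $h_k=k^{-d_s/2+o(1)}$, then $C^d_{ID}=\min\{d_s,2\}/4$.*
2. *We have $\log N(n,\lambda_1,\lambda_2)=\frac n2\log n+O(n)$ if and only if $\sum_kh_k<\infty$.*

Accumulation has a stronger effect on message transmission.

**Theorem 2.** *Assume (M1)–(M3) and $G_n\to\infty$. For both channels, $\sup I(X^n;Y^n)=o(n)$, where the supremum is over all input laws on $[0,A]^n$. Hence the Shannon capacity is zero.*

## 3 Proof of Theorems 1 and 2

Constants $C$ may depend on the medium, $A$, $\nu$, $\lambda_1$ and $\lambda_2$. They do not depend on the input, on $n$, or on the segment length $m$ introduced below. Let $d$ be the first index with $h_d>0$.

### 3.1 Achievability

We first show that any sphere packing of sufficiently large constant radius contains a DI code, at a loss of about one nat per dimension.

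**Lemma 1.** *Let $\lambda\in(0,1)$ and $r_0=\max\{2^{16},512/\lambda\}$. Let $V\subset\mathbb R^n$ be finite and nonempty, with mutual distances at least $r_0$. For $v\in V$, let $Z_v$ be a random vector with mean $v$ and covariance $\preceq I$. Then there are $V'\subset V$ and sets $\mathcal D_v$ such that*
$$\Pr[Z_v\notin\mathcal D_v]\le\lambda,\qquad \Pr[Z_{v'}\in\mathcal D_v]\le\lambda\qquad(v\ne v'\in V'),$$
*and $\log|V'|\ge\log|V|-n-C_\lambda\log^2(2+\operatorname{diam}V)$.*

*Proof.* Put $r_k=2^kr_0$ and $g_k=r_k^{3/4}$. Let $L\ge1$ be minimal with $r_L\ge\operatorname{diam}V$. We assign centres $o_k(v)$ with $\|v-o_k(v)\|\le r_k$. Set $o_0(v)=v$, and let $o_L(v)$ be one fixed point of $V$.

Independently for each $1\le k<L$, draw an infinite sequence of independent uniform points from a ball containing the $2r_k$-neighbourhood of $V$. Let $o_k(v)$ be the first point within distance $r_k$ of $v$. Call $v$ *padded at level $k$* if the first point within distance $r_k+g_k$ of $v$ lies within distance $r_k-g_k$. In that case,
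$$\|v'-v\|\le g_k\ \Longrightarrow\ o_k(v')=o_k(v)\qquad(v'\in V).\tag{1}$$
Implication (1) also holds for $k=0$, because $g_0<r_0$.

A given $v$ is padded at all levels with probability
$$\prod_{k=1}^{L-1}\Big(\frac{r_k-g_k}{r_k+g_k}\Big)^n\overset{(a)}\ge\exp\Big(-3n\sum_{k\ge1}r_k^{-1/4}\Big)\overset{(b)}\ge e^{-n}.$$
Here $(a)$ uses $\log\frac{1+s}{1-s}\le3s$ for $0\le s\le\frac12$, and $(b)$ uses $r_0\ge2^{16}$. Fix a realization in which at least $e^{-n}|V|$ points are padded at all levels.

Classify these points by the integers $\lfloor\|v-o_k(v)\|^2\rfloor$, $1\le k\le L$. There are at most $(r_L^2+1)^L$ classes, so the largest class $V'$ has the claimed size. Define
$$\mathcal D_v=\big\{z:\ \langle z-v,\,v-o_k(v)\rangle\ge-g_{k-1}^2/8\ \text{ for } 1\le k\le L\big\}.$$

By Chebyshev's inequality, the Type I error is at most
$$\sum_{k=1}^L\frac{64r_k^2}{g_{k-1}^4}=\sum_{k=1}^L\frac{256}{r_{k-1}}\le\frac{512}{r_0}\le\lambda .$$

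For the Type II error, take $v\ne v'$ in $V'$. Let $k\ge1$ be minimal with $o_k(v)=o_k(v')=:o$. By (1), $\|v-v'\|>g_{k-1}$. Since $v$ and $v'$ belong to the same class,
$$\langle v'-v,\,v-o\rangle=\tfrac12\big(\|v'-o\|^2-\|v-o\|^2-\|v'-v\|^2\big)\le\tfrac12(1-g_{k-1}^2)\le-\tfrac14g_{k-1}^2 .$$
Thus $Z_{v'}\in\mathcal D_v$ forces $\langle Z_{v'}-v',\,v-o\rangle\ge g_{k-1}^2/8$. This event has probability at most $256/r_{k-1}\le\lambda$. ∎

To apply the lemma, put $n'=n-d$. Use inputs $\boldsymbol x\in[0,A]^{n'}$ followed by $d$ zeros, and let $\boldsymbol Y=(Y_{d+1},\dots,Y_n)$. Its mean is $\nu\boldsymbol 1+\mathbf H\boldsymbol x$, where $\mathbf H$ is lower triangular with diagonal entries $h_d$ and $\|\mathbf H\|\le G_n\le Kn$.

For $\mathcal P_{\rm mac}$, the covariance $\Sigma_{\boldsymbol x}$ of $\boldsymbol Y$ is $\operatorname{diag}(\mu_t)$. For $\mathcal P_{\rm mic}$, the compound Poisson formula gives
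$$\Sigma_{\boldsymbol x}=\nu I+\sum_sx_s\,\mathbb E[\boldsymbol c_s\boldsymbol c_s^{\top}],$$
where $\boldsymbol c_s$ is the count vector of one molecule released in slot $s$. In both cases $\Sigma_{\boldsymbol x}\preceq\Sigma:=I+\Sigma_{A\boldsymbol 1}$. By (M1) and Hadamard's inequality,
$$\det\Sigma\le(1+\nu+KAG_n)^{n'}.$$

The vector $\Sigma^{-1/2}(\boldsymbol Y-\nu\boldsymbol 1)$ has covariance $\preceq I$. Its possible means form the set $\Sigma^{-1/2}\mathbf H[0,A]^{n'}$, which has volume $(Ah_d)^{n'}/\sqrt{\det\Sigma}$ and diameter at most $AKn^{3/2}$.

Let $V$ be a maximal $r_0$-separated subset of this set. The balls of radius $r_0$ around $V$ cover the set, and each has volume at most $(2\pi er_0^2/n')^{n'/2}$. Therefore
$$|V|\ge\left(\frac{A^2h_d^2\,n'}{2\pi er_0^2\,(1+\nu+KAG_n)}\right)^{n'/2}.$$
Since $G_n\ge h_d$, Lemma 1 with $\lambda=\min\{\lambda_1,\lambda_2\}$ gives the lower bound in Theorem 1.

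### 3.2 Regeneration and covering

**The split chain.** Following [12], add a state $*$, which means that the position has yet to be drawn from $\sigma$. Every molecule starts in $*$. In each slot it proceeds as follows.

1. If its state is $*$, draw a position $z\sim\sigma$. Otherwise its position $z$ is its state.
2. Draw its count from $\Gamma(\cdot|z)$.
3. If $z\notin B$, draw the next state from $P(z,\cdot)$. If $z\in B$, the next state is $*$ with probability $\alpha$, and is otherwise drawn from $(P(z,\cdot)-\alpha\sigma)/(1-\alpha)$.

Positions and counts have the same law as before. An old molecule in state $*$ has the same future law as a newly released one.

Let $\tau\in\mathbb N\cup\{\infty\}$ be the first return time to $*$. Then
$$p:=\Pr[\tau=1]=\alpha\sigma(B)\in(0,1),$$
and a return in one step produces no count. Let $u_k$ be the probability of being in $*$ after $k$ slots, with $u_0=1$, and put $U_n=\sum_{k<n}u_k\in[1,n]$.

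Let $c_j$ be the count of a molecule $j$ slots after its release, and put $\kappa_j=\mathbb E[c_j\mathbf 1\{\tau>j\}]$. Decomposition at the last visit to $*$ gives $h_k=\sum_{j\le k}\kappa_ju_{k-j}$.

**Lemma 2.** *The sum $\bar\kappa=\sum_j\kappa_j$ is finite, and $\frac{h_d}{d+1}U_n\le G_n\le\bar\kappa U_n$ for $n>d$.*

*Proof.* Whenever the position satisfies $\bar c>0$, (M3) shows that the chain reaches $*$ or $\dagger$ within the next $j_0+1$ steps with conditional probability at least $\alpha\gamma$. The mean number of slots before $\tau$ with $\bar c>0$ is therefore at most $(j_0+1)/(\alpha\gamma)$. Hence $\bar\kappa\le K(j_0+1)/(\alpha\gamma)$.

The convolution identity gives $G_n\le\bar\kappa U_n$. It also gives $\kappa_d=h_d$ and $G_n\ge h_dU_{n-d}$. Finally, $U_n\le U_{n-d}+d\le(d+1)U_{n-d}$. ∎

It thus suffices to prove the upper bounds with $U_n$ in place of $G_n$.

The mean number of molecules in state $*$ in slot $t$ is $b_t=\sum_{s=1}^tu_{t-s}x_s$. Set $b_t=0$ for $t\le0$, including $t=-\infty$. The renewal equation and the peak constraint give
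$$b_t=x_t+\mathbb E\,b_{t-\tau},\qquad 0\le b_t\le AU_n\qquad(1\le t\le n).\tag{2}$$

The next lemma rests on a standard renewal estimate [16].

**Lemma 3.** *If $0\le v_t\le v_{\max}$ for $1\le t\le n$ and $v_t=0$ for $-\infty\le t\le0$, then*
$$\sum_{t=1}^n\big(v_t-\mathbb E\,v_{t-\tau}\big)\le\frac{2n\,v_{\max}}{U_n}.$$

*Proof.* The left side equals $\sum_{s=1}^nv_s\Pr[\tau>n-s]$. For every $t\ge0$ we have $\sum_{j=0}^tu_{t-j}\Pr[\tau>j]=1$. Summing this over $0\le t\le2n-2$ gives $U_n\sum_{j<n}\Pr[\tau>j]\le2n$. ∎

**Covers.** A finite set $\mathcal Q$ of laws is a *$\Delta$-cover* if every $\boldsymbol x\in[0,A]^n$ has some $Q\in\mathcal Q$ with $\mathrm{KL}(W_{\boldsymbol x}\|Q)\le\Delta$.

**Lemma 4.** *If $\mathcal Q$ is a $\Delta$-cover, then $I(X^n;Y^n)\le\Delta+\log|\mathcal Q|$ for every input law. If also $\sqrt{2\Delta}<1-\lambda_1-\lambda_2$, then $N(n,\lambda_1,\lambda_2)\le|\mathcal Q|$.*

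*Proof.* Let $\bar Q$ be the uniform mixture of $\mathcal Q$. Then $I(X^n;Y^n)\le\sup_{\boldsymbol x}\mathrm{KL}(W_{\boldsymbol x}\|\bar Q)\le\Delta+\log|\mathcal Q|$.

By Pinsker's inequality, two output laws assigned to the same $Q$ are within total variation distance $\sqrt{2\Delta}$. The output laws of distinct codewords are at distance at least $1-\lambda_1-\lambda_2$. ∎

We will repeatedly use the following consequence of $\log y\le y-1$. For $0\le s\le s'$,
$$\mathrm{KL}\big(\mathrm{Poi}(s)\|\mathrm{Poi}(s')\big)=s\log\frac s{s'}-s+s'\le\frac{(s'-s)^2}{s'}\le4\big(\sqrt{s'}-\sqrt s\big)^2,\tag{3}$$
where all terms are read as zero if $s'=0$.

### 3.3 Converse for the macroscopic channel

Fix $\eta>0$ and an input $\boldsymbol x$. We approximate $\sqrt{b_t}$ from above. Set $v_t=0$ for $t\le0$, and define recursively
$$v_t=\big(\mathbb E\,v_{t-\tau}^2\big)^{1/2}+\eta q_t ,$$
where $q_t$ is the least nonnegative integer for which $v_t\ge\sqrt{b_t}$.

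We claim that $v_t\le\sqrt{b_t}+\eta$. If $q_t\ge1$, this follows from minimality. If $q_t=0$, then induction, Minkowski's inequality and (2) give $v_t\le(\mathbb E\,b_{t-\tau})^{1/2}+\eta\le\sqrt{b_t}+\eta$.

The output means are $\mu_t=\nu+\sum_j\kappa_jb_{t-j}$. Put $\mu_t'=\nu+\sum_j\kappa_jv_{t-j}^2$. Minkowski's inequality gives $0\le\sqrt{\mu_t'}-\sqrt{\mu_t}\le\eta\sqrt{\bar\kappa}$. By (3), the laws $\bigotimes_t\mathrm{Poi}(\mu'_t)$ obtained from all inputs form a $4\bar\kappa n\eta^2$-cover $\mathcal Q$.

Each of these laws is determined by $(q_t)$. Jensen's inequality and Lemma 3 give
$$\sum_{t=1}^nq_t\le\frac1\eta\sum_{t=1}^n\big(v_t-\mathbb E\,v_{t-\tau}\big)\le n\bar q,\qquad \bar q:=\frac2{U_n}+\frac2\eta\sqrt{\frac A{U_n}} .$$
Counting nonnegative integer vectors with this bound on their sum, we obtain
$$\frac1n\log|\mathcal Q|\le(1+\bar q)\log(1+\bar q)-\bar q\log\bar q\le1+\log(1+\bar q).\tag{4}$$

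Take $\eta=\varepsilon/\sqrt n$ with a small constant $\varepsilon$. Then $1+\bar q\le C\sqrt{n/U_n}$, and Lemma 4 gives the upper bound in Theorem 1 for $\mathcal P_{\rm mac}$.

### 3.4 Converse for the microscopic channel

By data processing, we may assume $\nu=0$. Fix an integer $2\le m\le n$. Put $J=\lfloor n/m\rfloor+1$ and $U=U_{Jm}$, so that $n<Jm\le2n$.

Extend the input by zeros to length $Jm$, and divide time into segments $I_\ell=\{\ell m+1,\dots,(\ell+1)m\}$, $0\le\ell<J$. For each segment, define
$$X_\ell=\sum_{t\in I_\ell}x_t,\qquad \theta_\ell=\Big(\frac{x_t}{X_\ell}\Big)_{t\in I_\ell},\qquad \beta_\ell=\min_{\ell m\le t\le(\ell+1)m}(1+b_t),\qquad w_\ell=\frac{X_\ell}{\beta_\ell}.$$
We call $X_\ell$ the *dose* and $\theta_\ell$ the *profile*. If $X_\ell=0$, take the profile to be uniform.

Write $\mathrm{Hel}^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We use one published inequality.

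**Lemma 5** ([15, Eq. (2)]). *Let $\Phi$ be a channel with a finite input alphabet and output laws $\Phi_a$. For input laws $\pi,\pi'$ with finite divergence,*
$$\mathrm{KL}(\pi\Phi\|\pi'\Phi)\le\max_{a,a'}\mathrm{Hel}^2(\Phi_a,\Phi_{a'})\cdot\mathrm{KL}(\pi\|\pi').$$

The next lemma shows that the accumulated molecules attenuate every change of profile.

**Lemma 6.** *Let $\boldsymbol x\in[0,A]^n$. Let $\boldsymbol x'\in[0,\infty)^{Jm}$ have doses $X'_\ell$ and profiles $\theta'_\ell$, and suppose the divergences on the right below are finite. Then*
$$\mathrm{KL}(W_{\boldsymbol x}\|W_{\boldsymbol x'})\le\sum_{\ell<J}\Big[\mathrm{KL}\big(\mathrm{Poi}(X_\ell)\|\mathrm{Poi}(X'_\ell)\big)+C_0m^5w_\ell\,\mathrm{KL}(\theta_\ell\|\theta'_\ell)\Big].$$
*Here $w_\ell$ is computed from $\boldsymbol x$, and $C_0$ depends only on $A$ and $p$.*

*Proof.* **Step 1: side information.** Let $\Xi_\ell$ be the counting measure of the split-chain states of all molecules in slot $\ell m$, with $\Xi_0=0$. It carries no labels or release times. Let $M_\ell$ be the number of molecules released in $I_\ell$. With $Y_0=0$, put
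$$O_\ell=\big((Y_t)_{\ell m\le t<(\ell+1)m},\ \Xi_{\ell+1}\big).$$
Give the receiver $(M_\ell,O_\ell)_{\ell<J}$, which determines $Y^n$.

Given the earlier pairs, $(M_\ell,O_\ell)$ is generated as follows. First, $M_\ell\sim\mathrm{Poi}(X_\ell)$. Next, the vector $a$ of release numbers in $I_\ell$ is multinomial with parameters $M_\ell$ and $\theta_\ell$. Finally, $O_\ell$ has a law $\Phi_{\Xi_\ell,a}$ that does not depend on the input.

Let $\Lambda(\xi,M)$ be the maximum of $\mathrm{Hel}^2(\Phi_{\xi,a},\Phi_{\xi,a'})$ over release vectors $a,a'$ with total $M$. The divergence between the two multinomial laws is $M\,\mathrm{KL}(\theta_\ell\|\theta'_\ell)$. By the chain rule and Lemma 5, it remains to prove
$$\mathbb E_{\boldsymbol x}\big[M_\ell\,\Lambda(\Xi_\ell,M_\ell)\big]\le C_0m^5w_\ell.\tag{5}$$

**Step 2: moving one release by one slot.** Consider a molecule in state $*$ in slot $s$, where $\ell m\le s\le(\ell+1)m$. Its *record* is its contribution to $O_\ell$ from that slot on. The record consists of its counts, with zeros before slot $s$, and the unit mass at its final state. Let $Q_s$ be the law of this record.

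With probability $p$, the molecule produces no count and is again in $*$ in the next slot. Hence $Q_s\ge pQ_{s+1}$ for $s<(\ell+1)m$. For $t,t+1\in I_\ell$, we can therefore write
$$Q_{t-1}=p^2\,\frac{Q_t+Q_{t+1}}2+(1-p^2)\,\tilde Q\tag{6}$$
with a probability law $\tilde Q$.

Run the molecules of $\Xi_\ell=\xi$ until slot $t-1$. For each one that is then in $*$, generate its remaining record using the mixture (6). Call it a *clone* if the first component is chosen. Let $Z_t$ be the number of clones, and put
$$\delta_t(\xi)=\mathbb E\Big[\frac1{1+Z_t}\,\Big|\,\Xi_\ell=\xi\Big].$$

Suppose $a'$ arises from $a$ by moving one release from slot $t$ to slot $t+1$. Condition on $Z_t=z$ and on all contributions to $O_\ell$ other than the records of the clones and of the moved molecule. These conditioning variables have the same law under $a$ and $a'$.

What remains is a sum of $z+1$ records, each drawn from $Q_t$ or $Q_{t+1}$. The number drawn from $Q_t$ has law $1+\mathrm{Bin}(z,\frac12)$ under $a$, and law $\mathrm{Bin}(z,\frac12)$ under $a'$. Given this number, the sum has the same law in both cases.

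Relative to the law of $F\sim\mathrm{Bin}(z+1,\frac12)$, these two laws have densities $2F/(z+1)$ and $2(z+1-F)/(z+1)$. Since $(\sqrt y-\sqrt{y'})^2\le(y-y')^2/(y+y')$, their squared Hellinger distance is at most
$$\frac{2\,\mathbb E(2F-z-1)^2}{(z+1)^2}=\frac2{z+1}.$$
Data processing and convexity now give
$$\mathrm{Hel}^2(\Phi_{\xi,a},\Phi_{\xi,a'})\le2\delta_t(\xi).\tag{7}$$

**Step 3: averaging.** Any two release vectors with total $M$ are connected by moves between adjacent slots, with each pair $(t,t+1)$ used at most $M$ times. The triangle inequality, (7) and the Cauchy–Schwarz inequality yield
$$\Lambda(\xi,M)\le2mM^2\sum_{t:\ t,t+1\in I_\ell}\delta_t(\xi).\tag{8}$$

Under the input $\boldsymbol x$, Poisson thinning shows that $Z_t\sim\mathrm{Poi}(p^2b^\circ)$, where
$$b^\circ=\sum_{s\le\ell m}u_{t-1-s}x_s\ge b_{t-1}-mA .$$
For $Z\sim\mathrm{Poi}(y)$ we have $\mathbb E[1/(1+Z)]\le\min\{1,1/y\}\le2/(1+y)$. Therefore
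$$\mathbb E_{\boldsymbol x}\,\delta_t(\Xi_\ell)\le\frac2{p^2(1+b^\circ)}\le\frac{2(1+mA)}{p^2\beta_\ell}.$$
Finally, $M_\ell$ is independent of $\Xi_\ell$, and $\mathbb EM_\ell^3=X_\ell^3+3X_\ell^2+X_\ell\le3(1+mA)^2X_\ell$. Together with (8), these bounds prove (5). ∎

A sender can keep $b_t$ small for a while by releasing few molecules. The next lemma limits the total gain from doing so, uniformly over all inputs. Its proof is a discrete form of Moser's logarithmic estimate for supersolutions [17].

**Lemma 7.** *For every $\boldsymbol x\in[0,A]^n$,*
$$\sum_{\ell<J}w_\ell\le Cm^3\,\frac nU\log(1+AU).$$

*Proof.* Put $\tilde b_t=1+b_t$ and $\psi(y)=y-1-\log y\ge0$. By (2), $\tilde b_t=x_t+\mathbb E\,\tilde b_{t-\tau}$. Hence
$$\log\tilde b_t-\mathbb E\log\tilde b_{t-\tau}=\frac{x_t}{\tilde b_t}+\mathbb E\,\psi\Big(\frac{\tilde b_{t-\tau}}{\tilde b_t}\Big)\ge\frac{x_t}{\tilde b_t}+p\,\psi\Big(\frac{\tilde b_{t-1}}{\tilde b_t}\Big).$$
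Apply Lemma 3 to $v_t=\log\tilde b_t$ over $Jm\le 2n$ slots. This gives
$$\sum_{t=1}^{Jm}\Big[\frac{x_t}{\tilde b_t}+p\,\psi\Big(\frac{\tilde b_{t-1}}{\tilde b_t}\Big)\Big]\le E:=\frac{4n}U\log(1+AU).\tag{9}$$

Call a segment *rough* if it contains a slot $t$ with $|\log(\tilde b_{t-1}/\tilde b_t)|>1/m$. At such a slot, the value of $\psi$ in (9) is at least $1/(3m^2)$. So there are at most $3m^2E/p$ rough segments, and each has $w_\ell\le mA$.

In every other segment, $\tilde b_t\le e\beta_\ell$ for all $t\in I_\ell$, so $w_\ell\le e\sum_{t\in I_\ell}x_t/\tilde b_t$. Using (9) again, we obtain $\sum_\ell w_\ell\le(e+3Am^3/p)E$. ∎

**Construction of the cover.** Choose $m=\max\{2,\lceil\log U_n\rceil\}$. Since $U_n\le U\le U_n+m$, we have $\log U\le2m$, and Lemma 7 gives
$$U\sum_\ell w_\ell\le Cm^4n.\tag{10}$$
Fix a small constant $\varepsilon>0$. Given $\boldsymbol x$, we construct $\boldsymbol x'$ one segment at a time.

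For the dose, round $\sqrt{X_\ell}$ up to a multiple of $\varepsilon/\sqrt n$, and call the result $\sqrt{X'_\ell}$. By (3), the dose term in Lemma 6 is at most $4\varepsilon^2/n$.

For the profile, use the resolution
$$k_\ell=\bar k\,i_\ell,\qquad \bar k=\big\lceil\varepsilon^{-1}m^3\sqrt{n/U}\,\big\rceil,\qquad i_\ell=1+\lfloor Uw_\ell\rfloor .$$
Let $t^*$ be a slot at which $\theta_\ell$ is largest, and define
$$j_t=\Big\lceil k_\ell\sqrt{\theta_\ell(t)/\theta_\ell(t^*)}\Big\rceil\in\{0,\dots,k_\ell\},\qquad \theta'_\ell(t)=\frac{j_t^2}{\sum_{s\in I_\ell}j_s^2}.$$
Since $j_{t^*}=k_\ell$, at most $m(k_\ell+1)^{m-1}$ profiles arise for a given $k_\ell$.

The numbers $y_t=\theta_\ell(t^*)j_t^2/k_\ell^2$ are proportional to $\theta'_\ell(t)$ and satisfy $0\le\sqrt{y_t}-\sqrt{\theta_\ell(t)}\le1/k_\ell$. Thus
$$\mathrm{KL}(\theta_\ell\|\theta'_\ell)\overset{(a)}\le\sum_{t\in I_\ell}\Big[\theta_\ell(t)\log\frac{\theta_\ell(t)}{y_t}-\theta_\ell(t)+y_t\Big]\overset{(b)}\le\frac{4m}{k_\ell^2},$$
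where $(a)$ follows from $\log\sum_ty_t\le\sum_ty_t-1$, and $(b)$ from (3).

We have $k_\ell^2\ge\bar k^2i_\ell\ge\varepsilon^{-2}m^6nw_\ell$. The profile term in Lemma 6 is therefore at most $4C_0\varepsilon^2/n$. As $J\le n$, the laws $W_{\boldsymbol x'}$ form a $4(1+C_0)\varepsilon^2$-cover $\mathcal Q$. Choose $\varepsilon$ small enough for the second part of Lemma 4.

**Size of the cover.** There are at most $(2+\sqrt{mAn}/\varepsilon)^J$ dose sequences. By (10), $\sum_\ell i_\ell\le C_1m^5J$ for a constant $C_1$. So there are at most $(eC_1m^5)^J$ sequences $(i_\ell)$. For each of them, the inequality of arithmetic and geometric means bounds the number of profile sequences by
$$\prod_{\ell<J}m\,(2\bar ki_\ell)^{m-1}\le m^J\big(2\bar kC_1m^5\big)^{(m-1)J}.$$
Since $n/U\ge1/2$, we have $\bar k\le Cm^3\sqrt{n/U}$. Combining the three counts,
$$\begin{aligned}\log|\mathcal Q|&\le\frac J2\log n+\frac{(m-1)J}2\log\frac nU+Cn\log m\\&=\frac{mJ}2\log\frac nU+\frac J2\log U+Cn\log m\\&\overset{(a)}\le\frac n2\log\frac n{U_n}+Cn\log m .\end{aligned}$$
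Step $(a)$ uses $mJ\le n+m$, $m\le2+\log n$ and $J\log U\le2mJ\le4n$.

By Lemma 2, $\log m\le C\log\log(G_n+16)$. Lemma 4 now gives the upper bound for $\mathcal P_{\rm mic}$. The capacity formula follows on dividing by $n\log n$, because $G_n\le Kn$. Theorem 1 is proved. ∎

### 3.5 Proof of Theorem 2

By Lemma 2, $U_n\to\infty$.

For $\mathcal P_{\rm mac}$, use the cover of Section 3.3 with $\eta$ fixed. Then $\bar q\to0$, so the first inequality in (4) gives $\log|\mathcal Q|=o(n)$. By Lemma 4,
$$\limsup_{n\to\infty}\frac1n\sup I(X^n;Y^n)\le4\bar\kappa\eta^2 .$$
Now let $\eta\to0$.

For $\mathcal P_{\rm mic}$, fix $m\ge2$. Take $X'_\ell=\lceil X_\ell\rceil$, and let every $\theta'_\ell$ be uniform. Each dose divergence is at most $1$ by (3), and each profile divergence is at most $\log m$. Lemma 7 gives $\sum_\ell w_\ell=o(n)$ uniformly in $\boldsymbol x$. By Lemma 6, we obtain a $(J+o(n))$-cover with at most $(mA+2)^J$ elements. Hence
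$$\limsup_{n\to\infty}\frac1n\sup I(X^n;Y^n)\le\frac{1+\log(mA+2)}m .$$
Now let $m\to\infty$. In both cases, Fano's inequality shows that the Shannon capacity is zero. ∎

## 4 Capacity Values for Specific Media

Let each slot have length $T$. A point sender releases molecules at the start of the slot, and the receiver samples after a fixed delay $T_0\in(0,T)$. If $P_t$ is the transition function of the motion and $L_S$ is the sender's position, then $P=P_T$ and $\sigma=P_{T_0}(L_S,\cdot)$.

A non-absorbing receiver observes a compact window of positive volume that does not contain $L_S$. It uses either exact counting or Poisson reception at a constant rate per molecule in the window. Both satisfy the moment condition in (M1).

### 4.1 The one-dimensional channel

The boundary-value problem in [1] has a zero-flux wall at $L_R$, whereas the gain used there is the hitting probability of an absorbing wall. We treat both walls, with $L_S=0$ and diffusion coefficient $D$.

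**Reflecting wall.** Let $\varphi_t(l)=(4\pi Dt)^{-1/2}e^{-l^2/(4Dt)}$. The transition density on $(-\infty,L_R]$ from $z$ to $l$ is
$$\varphi_t(l-z)+\varphi_t(2L_R-l-z).$$
For $z=0$ this is the Green's function of [1].

Let $B$ be a small interval around $0$ that avoids the window. Since $T_0<T$, the ratio $\varphi_T(l-z)/\varphi_{T_0}(l)$ is bounded away from zero over $l\in\mathbb R$ and $z\in B$. This gives (M2). Positivity and continuity of the density give (M3) with $j_0=1$.

Here $h_k\asymp k^{-1/2}$ and $G_n\asymp\sqrt n$. Both channels therefore have
$$C^d_{ID}=\tfrac14$$
and Shannon capacity zero. The number $1/4$ in [1] is a lower bound for a memoryless channel. Here it is the exact value for the channel with memory.

**Absorbing wall.** Add a state meaning "absorbed since the last sample". It produces one count and then moves to $\dagger$, and no other state produces counts. Then (M1) and (M3) are immediate.

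For any measurable set $\mathcal E$ of states, $(t,z)\mapsto P_t(z,\mathcal E)$ is a nonnegative solution of the heat equation near the sender. The parabolic Harnack inequality [17] bounds such a solution at the earlier time $T_0$ by a fixed multiple of its infimum over a small ball $B$ at the later time $T$. That is,
$$\alpha P_{T_0}(L_S,\mathcal E)\le P_T(z,\mathcal E)\qquad(z\in B),\tag{11}$$
with $\alpha$ independent of $\mathcal E$. This is (M2).

Each molecule is counted at most once, so $G_n\le1$. Thus $\log N=\frac n2\log n+O(n)$ and $C^d_{ID}=1/2$, with the whole first-passage tail included.

### 4.2 Other media

Inequality (11) is local, so it gives (M2) for all the diffusions in the table below. For these, (M3) holds because $P_T(\cdot,B)$ is continuous and positive on the window.

For a unit-rate continuous-time random walk on a connected, locally finite graph, take $B=\{L_S\}$ and a finite window. Then (M2) follows from $P_T(L_S,\cdot)\ge P_{T-T_0}(L_S,L_S)\,\sigma$, and (M3) follows from connectedness.

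The table gives the values for a non-absorbing receiver and reflecting walls. They hold for both channels. The orders of $G_n$ follow from the classical transition densities, from convergence to equilibrium in the bounded case, and from [18] for the gasket.

| Medium | Order of $G_n$ | $C^d_{ID}$ |
|---|---|---|
| Bounded smooth container | $n$ | $0$ |
| Line, half-line, or infinite circular tube | $\sqrt n$ | $1/4$ |
| Half-line with cross-section $l^a$, $-1<a<1$ (Bessel process of dimension $1+a$; sender and window in $l>0$) | $n^{(1-a)/2}$ | $(1+a)/4$ |
| Sierpiński gasket graph | $n^{1-\log3/\log5}$ | $\frac{\log3}{2\log5}\approx0.341$ |
| Plane | $\log n$ | $1/2$ |
| Three-dimensional space | $1$ | $1/2$ |

Every value in $[0,1/2]$ thus occurs. The plane has the same capacity as three-dimensional space, but its recurrence appears in the second term:
$$\log N=\tfrac n2\log n-\tfrac n2\log\log n+O(n\log\log\log n).$$
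By Theorem 2, every medium in the table except the last has Shannon capacity zero.

## 5 Discussion and Conclusion

Under (M1)–(M3), a diffusion channel with full memory offers about $\sqrt{n/G_n}$ identifiable levels per slot. Molecules that return to the sender hide any substantially finer modulation from every decoder. The correlations between repeated counts do not change the DI capacity, so the macroscopic Poisson model predicts it correctly in this class of media.

In 1D, replacing a reflecting receiver by an absorbing one doubles the DI capacity. Without absorption, no positive transmission rate is possible, yet $n^{n/4+o(n)}$ messages can still be identified.

Three questions remain open. The factor $\log\log(G_n+16)$ in the microscopic remainder may be removable. The codes come from a packing argument, and no efficient encoder is given. Finally, the results assume a fixed slot length, real-valued release rates and independent molecules, so they do not cover crowding or receptor saturation.
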